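\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\df}{\mathrm{diff}}
\newcommand{\ml}{\mathrm{ML}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On the Efficiency of Graph-based Change-point Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the location estimators obtained by maximizing the weighted, generalized and max-type edge-count statistics, for a single change-point away from the ends of a sequence of $n$ independent observations. For an arbitrary similarity graph, we bound the error in finite samples. Under conditions on the signal size and the node variances, and a Lindeberg condition, we obtain a limit law whose scale can be estimated from the graph. We then compare the weighted edge-count estimator with the maximum likelihood estimator that knows both distributions. Consider a shrinking change with Henze--Penrose divergence $D$ and uniformly integrable squared score, and a nearly $k$-regular graph whose edges join observations with similar scores. If $k=o(n)$ and $nkD^2\to\infty$, the relative efficiency is asymptotic to $kD/(1+kD)$. When $kD\to\infty$, all three estimators agree with the maximum likelihood estimator to first order. When $kD$ is bounded, no nearly $k$-regular graph gives a better weighted edge-count estimator. For changes that are differentiable in quadratic mean, the graph conditions hold for unions of $k$ minimum distance pairings in any bounded separable metric space, and for $k$-nearest neighbor graphs with $k\to\infty$ on data with Lebesgue densities in a fixed dimension.
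\end{abstract}

\section{Introduction}

A change-point analysis has to decide whether the distribution of a sequence has changed and, if so, to say where. For the second task there is a classical benchmark, the maximum likelihood estimator computed from the true pre-change and post-change distributions \citep{hinkley}. For a small change, its error is of order $1/\Delta$, where $\Delta$ is the information about the change in one observation, and its limit law is that of the maximizer of a Brownian motion with triangular drift \citep{yao}. \citet{ritov} constructed an estimator that is efficient for small regular changes without knowing the distributions. Rates and limit laws for other non-parametric estimators can be found in \citet{duembgen} and \citet{padilla}, and distribution-free confidence sets in \citet{hore}.

The graph-based methods of \citet{chenzhang} and \citet{chuchen19} need only a similarity graph on the observations, so they apply to multivariate and object data. Their null theory is well developed. \citet{chuchen23} proved tightness of the underlying processes, allowing dense graphs whose number of edges is of larger order than $n$. \citet{zhuchen} proved two-sample limit theorems for dense graphs, and \citet{wu} obtained functional limits under spectral conditions. The case for dense graphs rests largely on simulations. On the theoretical side, \citet{bhattacharya} showed that edge-count tests on sparse geometric graphs have zero Pitman efficiency, and \citet{kanekar} studied the power of the nearest neighbor test with a growing number of neighbors.

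Less is known about the estimated location. A consistency result is given in \citet{wu}. The closest work that we know of is the preprint \citet{shp}, which treats one sparse graph, the shortest Hamiltonian path. It bounds the localization error in finite samples in terms of how well the path separates the two segments, and it finds a random walk limit for a change of fixed size. We are not aware of a corresponding theory for general graphs, or of a result that says how many edges are needed to locate a change as accurately as the likelihood does.

In this paper, we address both questions for independent observations with one change-point away from the ends of the sequence. We first prove an error bound for arbitrary graphs, in the spirit of the bound for the Hamiltonian path. Under explicit conditions on quantities computed from the graph, we also obtain a limit law and a consistent estimate of its scale, which give confidence intervals without resampling. Our main result concerns a shrinking change with Henze--Penrose divergence $D$, and a nearly $k$-regular graph that joins observations with similar likelihood ratios. Under an integrability condition, and for $k=o(n)$ with $nkD^2\to\infty$, the efficiency of the weighted edge-count estimator relative to the benchmark is
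\[
\frac{kD}{1+kD}.
\]
Thus the efficiency tends to zero for fixed $k$, and it tends to one exactly when $kD\to\infty$. In the latter case the rescaled scan process reproduces the true log-likelihood near the change-point, although it only counts edges. When $kD$ stays bounded, the loss cannot be removed by choosing a different nearly $k$-regular graph.

Section~\ref{sec:review} reviews the framework. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}.

\section{Review of the graph-based framework}\label{sec:review}

We observe $n$ independent random elements. Those at times $1,\dots,\tau$ have distribution $F_0$, and the others have distribution $F_1\ne F_0$. Unless stated otherwise, $\tau$, $F_0$, $F_1$ and the sample space may depend on $n$. We fix $0<\epsilon<1/4$ and assume throughout that
\[
n\ge 4/\epsilon,\qquad p=\tau/n\in[2\epsilon,1-2\epsilon].
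\]
We put $q=1-p$. The candidate change-points are the integers $t$ with $\epsilon n\le t\le(1-\epsilon)n$, and all times below are restricted to this range.

The graph must not use the time order. To express this, we attach the labels $1,\dots,n$ to the observations by an independent uniform permutation and write $\by_i$ for the observation with label $i$. The similarity graph $G$ is a simple graph on $\{1,\dots,n\}$ that is a measurable function of $(\by_1,\dots,\by_n)$. The labels may be used to break ties. We write $|G|$ for the number of edges and $d_i=|G_i|$ for the degree of node $i$.

Three constructions will serve as examples. The MST is the spanning tree of least total length. The $k$-NNG joins two nodes if one is among the $k$ nearest neighbors of the other. For even $n\ge2k$, the $k$-MDP is the union of $k$ successive minimum distance pairings \citep{rosenbaum,chenzhang}: each is a perfect matching of least total length among those that avoid all earlier edges.

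Let $U_t$ be the set of nodes observed up to time $t$, and let $U=U_\tau$. Let $R_1(t)$ and $R_2(t)$ count the edges inside $U_t$ and inside its complement, and put
\[
R_w(t)=\frac{n-t-1}{n-2}R_1(t)+\frac{t-1}{n-2}R_2(t),\qquad R_\df(t)=R_1(t)-R_2(t).
\]
Standardizing these by their means and variances under the permutation null gives the basic processes $Z_w(t)$ and $Z_\df(t)$. We assume that the null variance of $R_w$ is positive. If $G$ is regular, then $R_\df$ is deterministic; we then set $Z_\df=0$ and omit every term that has its standard deviation in the denominator. The generalized and max-type statistics of \citet{chuchen19} are
\[
S(t)=Z_w(t)^2+Z_\df(t)^2,\qquad M(t)=\max\{Z_w(t),|Z_\df(t)|\}.
\]

We let $T$ stand for any of $Z_w$, $\sqrt S$ and $M$. Thus $T(t)=\Phi(\bZ(t))$, where $\bZ=(Z_w,Z_\df)$ and $\Phi(z)$ is $z_1$, $\|z\|$ or $\max\{z_1,|z_2|\}$. The estimator $\hat\tau$ is any maximizer of $T$ over the candidates. For $T=Z_w$ we denote it by $\hat\tau_w$.

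\subsection{Notation}

We write $f_n\precsim g_n$ or $f_n=O(g_n)$ for an upper bound up to a constant, and $f_n\asymp g_n$ for a two-sided bound. The symbol $\Rightarrow$ denotes convergence in distribution. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. For vectors, $O_P$ and $o_P$ refer to the Euclidean norm. For $c\in\mathbb R^n$ we put $\av{c}=n^{-1}\sum_ic_i$, and products and powers of vectors are taken entrywise. The vector $\check c$ is $c$ centered separately on $U$ and on its complement. Constants $C$ may change from line to line. They depend only on $\epsilon$ and on the constants in the conditions being assumed.

Let $B$ be a two-sided standard Brownian motion. For $\omega_-,\omega_+>0$, put $B_\omega(r)=\omega_-B(r)$ for $r<0$ and $B_\omega(r)=\omega_+B(r)$ for $r\ge0$. Let $\xi_\omega$ be the almost surely unique maximizer of $B_\omega(r)-|r|/2$. When $\omega_-=\omega_+=1$ we write $\xi$. The distribution of $\xi$ is known in closed form \citep{yao}, and $\bP(|\xi|\le 11.03)\approx0.95$.

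\section{Localization by the basic processes}\label{sec:main}

\subsection{The basic processes under the alternative}

Let $\sG$ be the adjacency matrix of $G$, and let $\tilde d_i=d_i-\av d$. Define $A_{ii}=0$ and
\begin{equation}\label{eq:A}
A_{ij}=\sG_{ij}-\frac{d_i+d_j}{n-2}+\frac{2|G|}{(n-1)(n-2)},\qquad i\ne j .
\end{equation}
The rows of $A$ sum to zero. Since $\sum_{i\in U_t}d_i=|G|+R_1(t)-R_2(t)$, we have, as in \citet{wu},
\[
Z_w(t)=\frac{W(t)}{\sigma_w(t)},\qquad W(t)=\frac12\sum_{i,j\in U_t}A_{ij},\qquad Z_\df(t)=\frac{1}{\sigma_\df(t)}\sum_{i\in U_t}\tilde d_i .
\]
Here $W(t)$ is $R_w(t)$ minus its null mean, and
\begin{equation}\label{eq:var}
\sigma_w^2(t)=\frac{t(t-1)(n-t)(n-t-1)}{2n(n-1)(n-2)(n-3)}\|A\|_F^2,\qquad
\sigma_\df^2(t)=\frac{t(n-t)}{n(n-1)}\|\tilde d\|^2 .
\end{equation}

Let $\bP^*$ and $\bE^*$ denote probability and expectation given $(\by_1,\dots,\by_n)$ and $U$. Under $\bP^*$ the graph is fixed, and the two segments are put in independent uniformly random orders. Conditioning of this kind goes back at least to \citet{worsley}.

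The behavior of $\hat\tau$ under $\bP^*$ is governed by the following quantities. Let $e(t)=(e_1(t),e_2(t))$ be the gradient of $\Phi$ at $\bZ(t)$, where it exists. It is a unit vector, equal to $(1,0)$ for $T=Z_w$. Put
\[
a_i(t)=\sum_{j\in U_t}A_{ij},\qquad b_i(t)=e_1(t)\frac{a_i(t)}{\sigma_w(t)}+e_2(t)\frac{\tilde d_i}{\sigma_\df(t)} .
\]
Let $v_-(t)$ and $v_+(t)$ be the variances of $b_i(t)$ for $i$ uniform on $U_t$ and on its complement, respectively. Finally, put
\begin{equation}\label{eq:L}
v(t)=\frac{v_-(t)+v_+(t)}2,\qquad
\beta(t)=\frac{n\{e_1(t)^2+e_2(t)^2/2\}T(t)}{t(n-t)},\qquad
L(t)=\frac{v(t)}{4\beta(t)^2}.
\end{equation}
For a given $t$, these can be computed in $O(n+|G|)$ operations. When the argument of $a$, $b$, $e$, $v_\pm$, $v$, $\beta$ or $L$ is omitted, it is $\tau$. We also put $\kappa=\|a\|^2/\|A\|_F^2$. All quantities evaluated at $\tau$ are constant under $\bP^*$.

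To measure the change itself, let
\[
\mu=pF_0+qF_1,\qquad \psi=\frac{d(F_0-F_1)}{d\mu},\qquad \Delta=\int\psi^2\,d\mu,\qquad D=pq\Delta,\qquad h=\frac{\psi}{\sqrt\Delta}.
\]
The densities of $F_0$ and $F_1$ with respect to $\mu$ are $1+q\psi$ and $1-p\psi$. The number $D\in(0,1]$ is the divergence that appears in the limit theorem of \citet{henze}, and $D\asymp\Delta$. We call $h$ the score of the change, and we also write $h$ and $\psi$ for the vectors with entries $h(\by_i)$ and $\psi(\by_i)$. The benchmark $\hat\tau_\ml$ is any maximizer over the candidates of the log-likelihood
\[
\Lambda(t)=\sum_{i\in U_t}\log(1+q\psi_i)+\sum_{i\notin U_t}\log(1-p\psi_i).
\]

\subsection{Main Results}

The first theorem places no restriction on the number of edges, the degrees or the distributions.

\begin{theorem}\label{thm:bound}
Let $T$ be $Z_w$, $\sqrt S$ or $M$, and suppose that $T(\tau)>0$. Then, for every integer $m\ge1$,
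\[
\bP^*(|\hat\tau-\tau|\ge m)\le \frac{Cn(1+\kappa)}{m\,T(\tau)^2}.
\]
If $W(\tau)>0$, this probability is also at most $Cn\sum_i|G_i|^2/\{mW(\tau)^2\}$. The constant $C$ depends only on $\epsilon$.
\end{theorem}

\begin{theorem}\label{thm:limit}
Consider a sequence of graphs and sets $U$ with $T(\tau)>0$, such that
\begin{enumerate}
\item[(C1)] $L\to\infty$ and $L=o(n)$;
\item[(C2)] $1+\kappa\precsim nv$, and $v_\pm/v\to\omega_\pm^2$ for some $\omega_\pm>0$;
\item[(C3)] $(nv)^{-1}\sum_i\check b_i^2\,I\{\check b_i^2>\delta Lv\}\to0$ for every $\delta>0$.
\end{enumerate}
For $T=M$, assume also that $\|\bZ(\tau)\|\precsim\big|Z_w(\tau)-|Z_\df(\tau)|\big|$. Then, under $\bP^*$,
\[
(\hat\tau-\tau)/L\Rightarrow\xi_\omega ,
\]
and the ratios $L(\hat\tau)/L$ and $v_\pm(\hat\tau)/v_\pm$ tend to one in probability.
\end{theorem}

The remaining results are unconditional. They use one condition on the change and three on the graph. In these, $k=k_n$ is deterministic, with $k\ge1$ and $k=o(n)$.
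\begin{enumerate}
\item[(F)] $\Delta\to0$, and $\lim_{K\to\infty}\limsup_n\int h^2I\{|h|>K\}\,d\mu=0$.
\item[(G1)] Almost surely $c_1k\le d_i\le c_2k$ for all $i$, where $c_1,c_2>0$ are constants.
\item[(G2)] $\sum_{i,j}\sG_{ij}(h_i-h_j)^2=o_P(nk)$.
\item[(G3)] $\sum_i|d_i-k|=o_P(nk)$.
\end{enumerate}
Condition (G2) says that neighbors have similar scores. We call the graph \emph{nearly $k$-regular} if (G1) and (G3) hold.

\begin{theorem}\label{thm:eff}
Assume (F), (G1), (G2) and $nkD^2\to\infty$. Then $\Delta(\hat\tau_\ml-\tau)\Rightarrow\xi$, and the following hold.
\begin{enumerate}
\item[(a)] For $T=Z_w$, both $(\hat\tau_w-\tau)/L$ and $(\hat\tau_w-\tau)/L(\hat\tau_w)$ converge in distribution to $\xi$, and
\begin{equation}\label{eq:general}
L=\frac{\av{d^2h^2}-\av{dh}^2+\av d/D}{\Delta\,\av{dh^2}^2}\,(1+o_P(1)).
\end{equation}
With probability tending to one, $L\asymp\Delta^{-1}+(k\Delta^2)^{-1}$.
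\item[(b)] If (G3) also holds, then
\begin{equation}\label{eq:eff}
\frac{kD}{1+kD}\,\Delta(\hat\tau_w-\tau)\Rightarrow\xi .
\end{equation}
\item[(c)] If (G3) holds and $kD\to\infty$, then for each of $T=Z_w,\sqrt S,M$ and every $K>0$,
\begin{equation}\label{eq:lik}
\max_{|m|\le K/\Delta}\left|\frac{T(\tau+m)-T(\tau)}{\sqrt{Lv}}-\{\Lambda(\tau+m)-\Lambda(\tau)\}\right|=o_P(1).
\end{equation}
Moreover, $\hat\tau-\hat\tau_\ml=o_P(1/\Delta)$ and $\Delta L(\hat\tau)\to1$ in probability.
\end{enumerate}
\end{theorem}

By (a), the interval $\hat\tau_w\pm11.03\,L(\hat\tau_w)$ has asymptotic coverage $95\%$, up to the rounding of the quantile. It is computed from the graph and the time order alone. By relative efficiency we mean the ratio of the scales in the limit laws of $\hat\tau_\ml$ and $\hat\tau_w$, which is also the ratio of the lengths of the corresponding intervals. By (b), this ratio is $kD/(1+kD)$.

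The next theorem drops (G2). It therefore covers any rule for choosing the edges subject to the degree conditions, even a rule that knows $F_0$ and $F_1$.

\begin{theorem}\label{thm:lower}
Assume (F), (G1), (G3), $nkD^2\to\infty$ and $kD=O(1)$. Then, for every $x>0$,
\[
\limsup_{n\to\infty}\bP\left(\frac{kD}{1+kD}\,\Delta|\hat\tau_w-\tau|\le x\right)\le\bP(|\xi|\le x).
\]
Without (G3), the same holds with $k$ replaced by $c_2^2k/c_1$ in the display.
\end{theorem}

The last theorem verifies the conditions for common graphs. Here the sample space is fixed, and we are in one of the following settings, with $k$ an integer and $k=o(n)$.
\begin{enumerate}
\item[(i)] The space is separable with a bounded metric, $n$ is even, and $G$ is the $k$-MDP.
\item[(ii)] The space is Euclidean, $F_0$ and $F_1$ have Lebesgue densities, and $G$ is the $k$-NNG.
\item[(iii)] The space and distributions are as in (ii), $k=1$, and $G$ is the MST.
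\end{enumerate}
Any metric can be made bounded by truncation. We say that the change is \emph{differentiable in quadratic mean} if $F_0$ and $F_1$ have densities $f_0$ and $f_1$ with respect to a fixed $\sigma$-finite measure $\nu$ and
\begin{equation}\label{eq:dqm}
\sqrt{f_0}\to\sqrt f,\qquad \frac{2}{\delta_n}\big(\sqrt{f_0}-\sqrt{f_1}\big)\to h_0\sqrt f\qquad\text{in }L^2(\nu).
\end{equation}
Here $0<\delta_n\to0$, $f$ is a probability density, and $\int h_0^2f\,d\nu=1$. In (ii) and (iii), $\nu$ is Lebesgue measure. A vanishing shift of the parameter, in a fixed direction, in a regular parametric family is an example. No smoothness of $f$ or $h_0$ on the sample space is needed.

\begin{theorem}\label{thm:graphs}
In each of the settings (i)--(iii), the following hold.
\begin{enumerate}
\item[(a)] Under \eqref{eq:dqm}, we have $\Delta/\delta_n^2\to1$, and (F), (G1) and (G2) are satisfied. Condition (G3) is satisfied in (i), and in (ii) if $k\to\infty$.
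\item[(b)] If instead $F_0\ne F_1$ are fixed, then $\hat\tau-\tau=O_P(1)$ for each of $T=Z_w,\sqrt S,M$.
\end{enumerate}
\end{theorem}

For example, take the $k$-NNG or the $k$-MDP under \eqref{eq:dqm}. For fixed $k$ and $n\delta_n^4\to\infty$, the error of $\hat\tau_w$ is of order $\delta_n^{-4}$, whereas that of $\hat\tau_\ml$ is of order $\delta_n^{-2}$. For $k\asymp n^\alpha$ with $0<\alpha<1$, the dense regime of \citet{chuchen23}, the two estimators are equivalent as soon as $n^\alpha\delta_n^2\to\infty$. Whenever $n\delta_n^2\to\infty$, there is a choice of $k=o(n)$ that makes them equivalent.

We note the limits of these results. The limit laws concern errors that diverge; for a fixed change we prove only the rate. We have not verified the graph conditions in growing dimension, or for the union of two or more successive spanning trees, although Theorems~\ref{thm:bound} and~\ref{thm:limit} are available there. Theorem~\ref{thm:lower} is a statement about $\hat\tau_w$, not about all estimators that can be computed from a graph.

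The proof starts from an exact decomposition under $\bP^*$. It shows that, near $\tau$, the process $T$ is a random walk with step variance about $v_\pm$ and drift $-\beta$ per step away from $\tau$. For a regular graph with (G2), the drift of $\sigma_w(\tau)Z_w$ is about $kD/2$ in size. Its step variance is about $pq(k^2D+k)$. The first term comes from the score of the observation that switches segments, and the second from the randomness of the segments to which its neighbors belong. The share of the first term in the total is $kD/(1+kD)$.

\section{Proof of Theorems \ref{thm:bound}--\ref{thm:graphs}}\label{sec:proof}

We use two standard limit theorems. The first is the invariance principle for row-wise independent centered arrays under the Lindeberg condition \citep{prokhorov}. The second is the argmax theorem \citep[Theorem~3.2.2]{vdvw}: if processes converge in distribution, uniformly on compact sets, to a continuous process with an almost surely unique maximizer, and if their maximizers are tight, then the maximizers converge in distribution.

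\subsection{Expressions for $Z_w$ and $Z_\df$}

For $c\in\mathbb R^n$, put
\[
X_m(c)=\sum_{i\in U_{\tau+m}}\check c_i .
\]
For $m>0$, this is the sum of $\check c$ over the $m$ nodes that follow the change. For $m<0$, it is minus the sum over the last $|m|$ nodes of the first segment. Martingales like those in the next proof were used under the null by \citet{janson} and \citet{wu}. We apply them within each segment.

\begin{lemma}\label{lem:dec}
For $t=\tau+m$ with $m\ne0$,
\begin{equation}\label{eq:dec}
Z_w(t)=\rho_w(m)Z_w(\tau)+\frac{\alpha_mX_m(a)+Q_m}{\sigma_w(t)},\qquad
Z_\df(t)=\rho_\df(m)Z_\df(\tau)+\frac{X_m(\tilde d)}{\sigma_\df(t)} .
\end{equation}
The coefficients are deterministic and satisfy $\alpha_m=1+O(|m|/n)$,
\[
0\le\rho_w(m)\le\rho_\df(m)\le1-\frac{|m|}{2n},
\]
\[
1-\rho_w(m)=\frac{|m|}{npq}+O\Big(\frac{m^2}{n^2}\Big),\qquad
1-\rho_\df(m)=\frac{|m|}{2npq}+O\Big(\frac{m^2}{n^2}\Big).
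\]
For every $r\ge1$ and every vector $c$ that is constant under $\bP^*$,
\begin{equation}\label{eq:max}
\bE^*\max_{|m|\le r}X_m(c)^2\le\frac{Cr}{n}\|c\|^2,\qquad
\bE^*\max_{0<|m|\le r}Q_m^2\le\frac{Cr^2}{n^2}\|A\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $m>0$, $N=n-\tau$ and $H_m=U_{\tau+m}\setminus U$. Since the rows of $A$ sum to zero, $\sum_{j\notin U}A_{ij}=-a_i$ and $\sum_{i\notin U}a_i=-2W(\tau)$. Define a matrix $A'$ on the complement of $U$, with zero diagonal, by
\[
A_{ij}=\frac{2W(\tau)}{N(N-1)}-\frac{\check a_i+\check a_j}{N-2}+A'_{ij},\qquad i\ne j .
\]
Its rows sum to zero. It is therefore orthogonal to the other two terms, and $\|A'\|_F\le\|A\|_F$. Put $Q_m=\frac12\sum_{i,j\in H_m}A'_{ij}$. Substituting in $W(t)=W(\tau)+\sum_{i\in H_m}a_i+\frac12\sum_{i,j\in H_m}A_{ij}$ gives
\[
W(t)=\frac{(N-m)(N-m-1)}{N(N-1)}W(\tau)+\frac{N-m-1}{N-2}X_m(a)+Q_m .
\]
Similarly, $\sum_{i\in U_t}\tilde d_i=(1-m/N)\sum_{i\in U}\tilde d_i+X_m(\tilde d)$. By \eqref{eq:var}, this proves \eqref{eq:dec} with $\alpha_m=(N-m-1)/(N-2)$ and
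\[
\rho_\df(m)^2=\frac{\tau(n-t)}{t(n-\tau)},\qquad
\rho_w(m)^2=\rho_\df(m)^2\,\frac{(\tau-1)(n-t-1)}{(t-1)(n-\tau-1)} .
\]
The claims about the coefficients follow from $\rho_\df(m)^2\le\tau/t\le1-m/n$ and Taylor's formula.

The node added at each step is uniform among the $N-m$ remaining ones. The zero sums of $\check c$ and of the rows of $A'$ show that the conditional mean increments of $X_m(c)$ and $Q_m$ are $-X_m(c)/(N-m)$ and $-2Q_m/(N-m)$. Hence
\[
\frac{X_m(c)}{N-m}\qquad\text{and}\qquad\frac{Q_m}{(N-m)(N-m-1)}
\]
are martingales. The variance formula for sampling without replacement gives $\bE^*X_m(c)^2\le m\|c\|^2/N$.

For $Q_m$, let $\Sigma=\|A'\|_F^2/2$. The products $A'_{ij}A'_{i'j'}$ with $i<j$ and $i'<j'$ sum to $\Sigma$, $-2\Sigma$ and $\Sigma$ over the configurations with two, three and four distinct nodes. Let $\pi_l$ be the probability that $l$ given nodes lie in $H_m$. Then
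\[
\bE^*Q_m^2=(\pi_2-2\pi_3+\pi_4)\Sigma\le\pi_2\Sigma\le m^2\Sigma/N^2 .
\]
Since $N-m\ge\epsilon n\ge4$ in the candidate range, Doob's inequality gives \eqref{eq:max} for $m>0$.

For $m<0$, reverse time. This exchanges the segments, preserves $Z_w$, and changes the signs of $a$ and $Z_\df$. The same formulas follow, with $N=\tau$ and $|m|$ in place of $m$.
\end{proof}

Let $\bN(m)$ be the vector formed by the two fractions in \eqref{eq:dec}, with $\bN(0)=0$. In the candidate range, $\sigma_w(t)\asymp\|A\|_F$ and $\sigma_\df(t)\asymp\|\tilde d\|$. Since $|m|\le n$, \eqref{eq:max} yields
\begin{equation}\label{eq:noise}
\bE^*\max_{|m|\le r}\|\bN(m)\|^2\le C(1+\kappa)r/n,\qquad r\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Each $\Phi$ is $1$-Lipschitz. If $\Phi(z)>0$ and $0\le\rho_1\le\rho_2$, then $\Phi(\rho_1z_1,\rho_2z_2)\le\rho_2\Phi(z)$. Therefore
\[
T(\tau+j)\le\Big(1-\frac{|j|}{2n}\Big)T(\tau)+\|\bN(j)\| .
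\]
Thus $\hat\tau=\tau+j$ forces $\|\bN(j)\|\ge|j|T(\tau)/(2n)$. We apply \eqref{eq:noise} and Markov's inequality on each block $2^lm\le|j|<2^{l+1}m$ and obtain
\[
\bP^*(|\hat\tau-\tau|\ge m)\le\sum_{l\ge0}\frac{C(1+\kappa)2^{l+1}m/n}{\{2^lmT(\tau)/(2n)\}^2}\le\frac{Cn(1+\kappa)}{mT(\tau)^2}.
\]

If $W(\tau)>0$, then $T(\tau)\ge Z_w(\tau)>0$, so $(1+\kappa)/T(\tau)^2\le C(\|A\|_F^2+\|a\|^2)/W(\tau)^2$. By \eqref{eq:A}, $\sum_j|A_{ij}|\le C(d_i+\av d)$. Hence both $\|A\|_F^2$ and $\|a\|^2$ are at most $C\sum_id_i^2$.
\end{proof}

\subsection{The local limit}

For Theorem~\ref{thm:lower} we need the local limit of $Z_w$ on a scale $\ell$ that may differ from $L$. In that case $\beta$ may have either sign, and $L=\infty$ if $\beta=0$.

\begin{lemma}\label{lem:local}
Suppose that one of the following holds.
\begin{enumerate}
\item[(1)] The hypotheses of Theorem~\ref{thm:limit} are satisfied, and $\ell=L$.
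\item[(2)] $T=Z_w$, $\ell\to\infty$, $\ell=o(n)$, $\ell\precsim L$, (C2) holds, and (C3) holds with $\ell$ in place of $L$.
\end{enumerate}
Put $\theta=2\beta\sqrt{\ell/v}$, so that $\theta^2=\ell/L$. Then, under $\bP^*$, for every $K$ and uniformly in $|m|\le K\ell$,
\begin{equation}\label{eq:local}
\frac{T(\tau+m)-T(\tau)}{\sqrt{\ell v}}=\frac{X_m(b)}{\sqrt{\ell v}}-\frac{\theta|m|}{2\ell}+o_P(1).
\end{equation}
Moreover, $X_{\lfloor\ell r\rfloor}(b)/\sqrt{\ell v}\Rightarrow B_\omega(r)$ as processes, uniformly on compact sets.
\end{lemma}

\begin{proof}
For each $\Phi$ we have $e_1Z_w(\tau)=e_1^2T(\tau)$ and $e_2Z_\df(\tau)=e_2^2T(\tau)$. In the window, $\alpha_m$, $\sigma_w(t)/\sigma_w(\tau)$ and $\sigma_\df(t)/\sigma_\df(\tau)$ are $1+O(\ell/n)$. Lemma~\ref{lem:dec} therefore gives
\[
e\cdot\{\bZ(\tau+m)-\bZ(\tau)\}=X_m(b)-\beta|m|+O\Big(\frac{|\beta|\ell^2}{n}\Big)+O_P\Big(\frac\ell n\sqrt{\frac{(1+\kappa)\ell}{n}}\Big)+O_P\Big(\frac\ell n\Big).
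\]
The last term comes from $Q_m$. We have $|\beta|\ell=|\theta|\sqrt{\ell v}/2$ with $\theta$ bounded, and $(1+\kappa)\ell/n\precsim\ell v$ by (C2). Since $\ell=o(n)$, all three errors are $o_P(\sqrt{\ell v})$. This proves \eqref{eq:local} for $T=Z_w$.

In case (1), $\sqrt{Lv}=2\beta L\asymp T(\tau)L/n$ and $T(\tau)\le\|\bZ(\tau)\|$. By \eqref{eq:dec}, \eqref{eq:noise} and (C2),
\begin{equation}\label{eq:move}
\max_{|m|\le KL}\|\bZ(\tau+m)-\bZ(\tau)\|=O_P(\|\bZ(\tau)\|L/n)=o_P(\|\bZ(\tau)\|).
\end{equation}
For $T=M$, the extra hypothesis makes $\Phi$ linear on a ball around $\bZ(\tau)$ with radius of order $\|\bZ(\tau)\|$, so \eqref{eq:local} follows. For $T=\sqrt S$, use
\[
0\le\|z+w\|-\|z\|-\frac{z\cdot w}{\|z\|}\le\frac{\|w\|^2}{2\|z\|}.
\]
The error of linearization is then $O_P(T(\tau)L^2/n^2)=o_P(\sqrt{Lv})$.

It remains to treat the partial sums. The two sides of $\tau$ are independent, so consider $m>0$ and put $N=n-\tau$. Draw $J_1,J_2,\dots$ independently and uniformly from the complement of $U$. Let $I_j=J_j$ if $J_j\notin\{I_1,\dots,I_{j-1}\}$, and otherwise draw $I_j$ uniformly from the unused nodes. Then $(I_j)$ is a uniform ordering, which we take as the time order.

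The event $I_j\ne J_j$ has probability $(j-1)/N$, and by symmetry each of $I_j$ and $J_j$ is uniform given this event. Hence $\check b_{I_j}-\check b_{J_j}$ has second moment at most $4v_+j/N$. Its conditional mean given the earlier draws is $-X_{j-1}(b)/(N-j+1)$, and $\bE^*X_j(b)^2\le jv_+$. Summing the conditional means, and applying Doob's inequality to the rest, we get
\[
\bE^*\max_{m\le K\ell}\Big|\sum_{j\le m}(\check b_{I_j}-\check b_{J_j})\Big|=O\big(\sqrt{\ell v}\,\sqrt{\ell/n}\big)=o(\sqrt{\ell v}).
\]
The variables $\check b_{J_j}$ are independent and centered, with variance $v_+$, and (C3) is their Lindeberg condition. The invariance principle completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Since $L\asymp n^2v/T(\tau)^2$, Theorem~\ref{thm:bound} and (C2) show that $(\hat\tau-\tau)/L$ is tight. Lemma~\ref{lem:local} applies with $\theta=1$, and the argmax theorem gives the limit law.

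For the ratios, it suffices to work uniformly in $t=\tau+m$ with $|m|\le KL$. By \eqref{eq:local}, $T(t)/T(\tau)\to1$, and by \eqref{eq:move}, $e(t)-e\to0$, both in probability. Hence $\beta(t)/\beta\to1$. Let $N$ be $n-\tau$ or $\tau$ according to the sign of $m$, and let $A_{i\cdot}$ be the $i$th row of $A$. Then
\[
a_i(t)-a_i=-\frac{|m|}{N}a_i+X_m(A_{i\cdot}).
\]
Summing \eqref{eq:max} over the rows gives $\|a(t)-a\|=o_P(\|a\|+\|A\|_F)$. Consequently
\[
\|b(t)-b\|=o_P(\sqrt{1+\kappa})=o_P(\sqrt{nv}),\qquad \|b\|^2\le C(1+\kappa)\precsim nv .
\]
So we may replace $b(t)$ by $b$ in
\[
tv_-(t)=\sum_{i\in U_t}b_i(t)^2-\Big(t^{-1/2}\sum_{i\in U_t}b_i(t)\Big)^2
\]
at a cost of $o_P(nv)$. Next replace $t$ by $\tau$. The first sum changes by at most the sum of $b_i^2$ over the window, which has mean $O(L\|b\|^2/n)$. The expression in parentheses changes by $O(\|b\|\sqrt{L/n})$, by the Cauchy--Schwarz inequality. Thus $tv_-(t)=\tau v_-+o_P(nv)$. The argument for $v_+$ is the same, and the claim for $L(\hat\tau)$ follows.
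\end{proof}

Below, the hypotheses of Theorem~\ref{thm:limit} and Lemma~\ref{lem:local} will be verified in probability. This is enough. Every subsequence has a further subsequence along which they hold almost surely, and the conclusions under $\bP^*$ then pass to $\bP$ by bounded convergence.

\subsection{Expression for $L$}\label{sec:L}

In this subsection we assume (G1) and the uniform integrability in (F). The entries of $A-\sG$ are $O(k/n)$. Hence
\begin{equation}\label{eq:rows}
\max_i\sum_j|A_{ij}|\le Ck,\qquad \max_i\sum_jA_{ij}^2\le Ck,\qquad \|A\|_{\rm op}\le Ck,\qquad \|A\|_F^2=n\av d+O(k^2).
\end{equation}
The observations are independent, and the average of their distributions is $\mu$. Since $\int h\,d\mu=0$ and $\int h^2d\mu=1$, we have $\av h=O_P(n^{-1/2})$. By uniform integrability, $\av{h^2}\to1$ in probability. Multiplying \eqref{eq:A} by $h$ now gives
\begin{equation}\label{eq:Ah}
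Ah=\sG h-\av{dh}\one+O_P(k).
\end{equation}
If (G2) holds, then $\|\sG h-dh\|^2\le c_2k\sum_{i,j}\sG_{ij}(h_i-h_j)^2=o_P(nk^2)$, and so
\begin{equation}\label{eq:Ah2}
Ah=dh-\av{dh}\one+o_P(k\sqrt n),\qquad h^\top Ah=n\av{dh^2}+o_P(nk).
\end{equation}

Let $x_i=I\{i\in U\}$, and put
\[
u=pq\psi,\qquad \eta=p\one+u,\qquad \zeta=x-\eta .
\]
Then $0\le\eta_i\le1$, and $A\one=0$ gives
\begin{equation}\label{eq:split}
a=Au+A\zeta,\qquad 2W(\tau)=u^\top Au+2(Au)^\top\zeta+\zeta^\top A\zeta .
\end{equation}
Let $\widetilde\bP$ be the law under which the pairs $(\by_i,x_i)$ are independent, $\by_i\sim\mu$, and $x_i$ is Bernoulli with mean $\eta_i$ given $\by_i$. Equivalently, $x_i$ is Bernoulli with mean $p$, and $\by_i$ has distribution $F_0$ if $x_i=1$ and $F_1$ otherwise. The true law of the pairs is $\widetilde\bP$ conditioned on $\sum_ix_i=\tau$. By Stirling's formula,
\begin{equation}\label{eq:cond}
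\widetilde\bP\Big(\sum_ix_i=\tau\Big)\ge\frac1{C\sqrt n}.
\end{equation}

From here to the end of the subsection we also assume $\Delta\to0$. The next lemma removes the conditioning without losing the factor $\sqrt n$.

\begin{lemma}\label{lem:forms}
Let $r\in\{1,2,3\}$, and let the coefficients $c_{i_1\dots i_r}$ be functions of $(\by_1,\dots,\by_n)$. Then
\[
\sum_{i_1,\dots,i_r\text{ distinct}}c_{i_1\dots i_r}\zeta_{i_1}\cdots\zeta_{i_r}=O_P\Big(\big(\textstyle\sum c_{i_1\dots i_r}^2\big)^{1/2}\Big).
\]
Also, $\av{(A\zeta)^4}=O_P(k^2)$.
\end{lemma}

\begin{proof}
For large $n$, split the labels into four deterministic blocks, each of size at least $n/5$. The event $\Omega=\{\sum_i|u_i|\le pqn/10\}$ has probability tending to one, because $\bE\sum_i|u_i|\le n\sqrt\Delta$. Since $\eta_i(1-\eta_i)\ge pq-|u_i|$, on $\Omega$ each block has $\sum\eta_i(1-\eta_i)\ge pqn/10$.

A sum of independent Bernoulli variables with variance $V$ has characteristic function bounded in modulus by $\exp\{-V(1-\cos s)\}$. By Fourier inversion, all its atoms are at most $C/\sqrt V$. Now let $Y\ge0$ be a function of all the $\by_i$ and of the $x_i$ outside one block. Integrating first over the $x_i$ in that block and using \eqref{eq:cond}, we get
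\[
\bE(YI_\Omega)=\frac{\widetilde\bE\big(YI_\Omega I\{\sum_ix_i=\tau\}\big)}{\widetilde\bP(\sum_ix_i=\tau)}\le C\,\widetilde\bE Y .
\]

Split the form into $4^r$ pieces according to the blocks of its indices. Each piece omits a block. Under $\widetilde\bP$ and given the $\by_i$, the $\zeta_i$ are independent, centered and bounded by one. So each piece has conditional second moment at most $r!\sum c^2$. Taking $Y$ to be its square divided by $\sum c^2$, with $0/0=0$, proves the first claim.

For the second, write $\zeta$ as the sum of its restrictions $\zeta'$ to the blocks. By \eqref{eq:rows}, $\widetilde\bE(A\zeta')_i^4\le3\widetilde\bE(\sum_jA_{ij}^2)^2\le Ck^2$. Now take $Y=\av{(A\zeta')^4}$.
\end{proof}

Call a random vector $w\in\mathbb R^n$ \emph{flat} if $\av{w^2}=O_P(1)$ and
\[
\max_{|J|\le s_nn}\frac1n\sum_{i\in J}w_i^2=o_P(1)\qquad\text{for every deterministic }s_n\to0 .
\]
Sums of flat vectors are flat. Vectors with $\av{w^2}=o_P(1)$ or $\av{w^4}=O_P(1)$ are flat. If $w$ is flat, then $\max_iw_i^2=o_P(n)$, and
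\begin{equation}\label{eq:flat}
\av{|c|w^2}=o_P(1)\quad\text{whenever }\max_i|c_i|\le C\text{ and }\av{|c|}=o_P(1).
\end{equation}
To see this, choose $s_n\to0$ with $\bP(\av{|c|}>s_n^2)\to0$, and separate the indices with $|c_i|>s_n$. In particular, \eqref{eq:flat} applies to $c_i=I\{w_i^2>K_n\}$ for any $K_n\to\infty$, which gives a Lindeberg condition.

\begin{lemma}\label{lem:mom}
Assume (F) and (G1), let $T=Z_w$, and put $\gamma=k^2\Delta+k$. Then $h$ and $\check a/\sqrt\gamma$ are flat, and
\begin{align}
2W(\tau)&=p^2q^2\Delta\,h^\top Ah+O_P(\sqrt{n\gamma}),\label{eq:W}\\
\|a\|^2&=p^2q^2\Delta\big(\|Ah\|^2+n\av d/D\big)+o_P(n\gamma),\label{eq:a}\\
\sigma_w^2(\tau)\,v_\pm&=\|a\|^2/n+o_P(\gamma).\label{eq:v}
\end{align}
\end{lemma}

\begin{proof}
Write $h=h'+h''$, where $h'_i=h_iI\{|h_i|\le K\}$. By \eqref{eq:rows}, the entries of $h'$ and of $Ah'/k$ are at most $CK$ in absolute value, and $\|Ah''\|/k\le C\|h''\|$. By (F), $\limsup_n\bE\av{h''^2}$ tends to zero as $K\to\infty$. Hence $h$ and $Ah/k$ are flat. By Lemma~\ref{lem:forms}, $A\zeta/\sqrt k$ is flat. With $g=Au$, it follows that $g/\sqrt\gamma$ and $a/\sqrt\gamma$ are flat.

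By Lemma~\ref{lem:forms}, the last two terms of $2W(\tau)$ in \eqref{eq:split} are $O_P(\|g\|+\|A\|_F)=O_P(\sqrt{n\gamma})$. This is \eqref{eq:W}. The means of $a$ on the two segments are $2W(\tau)/\tau$ and $-2W(\tau)/(n-\tau)$. Their squares are $O_P(k^2\Delta^2+\gamma/n)=o_P(\gamma)$, so $\check a/\sqrt\gamma$ is flat.

Next, use $\zeta_i^2=\eta_i(1-\eta_i)+(1-2\eta_i)\zeta_i$ to write
\[
\|a\|^2=\|g\|^2+\sum_i(A^2)_{ii}\eta_i(1-\eta_i)+2(Ag)^\top\zeta+\sum_i(A^2)_{ii}(1-2\eta_i)\zeta_i+\sum_{i\ne j}(A^2)_{ij}\zeta_i\zeta_j .
\]
The second term is $pq\|A\|_F^2+O(k\sum_i|u_i|)=pqn\av d+o_P(nk)$. By \eqref{eq:rows}, the coefficient arrays of the last three terms have Euclidean norms $O_P(k\sqrt{n\gamma})$, $O(k\sqrt n)$ and $O(k\sqrt{nk})$. These are $o_P(n\gamma)$, because $k\le\gamma$ and $k=o(n)$. Lemma~\ref{lem:forms} gives \eqref{eq:a}.

Since the segment means are negligible, \eqref{eq:v} will follow from $\sum_i(x_i-p)a_i^2=o_P(n\gamma)$. Here $x_i-p=u_i+\zeta_i$, and $\sum_iu_ia_i^2=o_P(n\gamma)$ by \eqref{eq:flat}. The remaining sum is
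\begin{align*}
\sum_i\zeta_ia_i^2={}&\sum_i\Big\{g_i^2+\sum_jA_{ij}^2\eta_j(1-\eta_j)\Big\}\zeta_i
+\sum_{i\ne j}\big\{2g_iA_{ij}+A_{ij}^2(1-2\eta_j)\big\}\zeta_i\zeta_j\\
&+\sum_{i,j,l\text{ distinct}}A_{ij}A_{il}\zeta_i\zeta_j\zeta_l .
\end{align*}
The squares of all these coefficients add up to at most
\[
C\big(\|g\|^2\max_ig_i^2+k\|g\|^2+nk^2\big)=o_P(n^2\gamma^2).
\]
Lemma~\ref{lem:forms} completes the proof.
\end{proof}

Suppose now that
\begin{equation}\label{eq:nondeg}
\|a\|^2\asymp n\gamma\quad\text{with probability tending to one}.
\end{equation}
For $T=Z_w$, Lemma~\ref{lem:mom} then gives $v_\pm/v\to1$ in probability and $nv\asymp\kappa\asymp\gamma/k\ge1$. So (C2) holds with $\omega_\pm=1$. By flatness, (C3) holds on every scale that tends to infinity. Since $\beta=W(\tau)/\{npq\,\sigma_w(\tau)\}$, \eqref{eq:L} and \eqref{eq:v} give
\[
L^{-1/2}=(1+o_P(1))\frac{2|W(\tau)|}{pq\sqrt n\,\|a\|}.
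\]
By \eqref{eq:W} and \eqref{eq:a}, this becomes
\begin{equation}\label{eq:master}
L^{-1/2}=(1+o_P(1))\,\frac{\sqrt\Delta\;|h^\top Ah|}{\sqrt{n\,(\|Ah\|^2+n\av d/D)}}+O_P(n^{-1/2}).
\end{equation}

\subsection{Efficiency}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Note first that $n\Delta\to\infty$, since $(n\Delta)^2\ge nk\Delta^2$ for large $n$.

\emph{Parts (a) and (b).} By \eqref{eq:Ah2} and (G1), with probability tending to one, $h^\top Ah\asymp nk$. Since $h^\top Ah/\|h\|\le\|Ah\|\le Ck\|h\|$, we also have $\|Ah\|^2\asymp nk^2$. So \eqref{eq:nondeg} follows from \eqref{eq:a}. The first term in \eqref{eq:master} has order $\{\Delta^{-1}+(k\Delta^2)^{-1}\}^{-1/2}$, which tends to zero and dominates $n^{-1/2}$. This gives the order of $L$, and (C1).

By \eqref{eq:Ah2}, $\|Ah\|^2=n(\av{d^2h^2}-\av{dh}^2)+o_P(nk^2)$, so \eqref{eq:master} gives \eqref{eq:general}. Theorem~\ref{thm:limit} now proves (a). Under (G3), \eqref{eq:flat} gives $dh=kh+o_P(k\sqrt n)$. Hence
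\begin{equation}\label{eq:eigen}
Ah=kh+o_P(k\sqrt n),\qquad L=\frac{1+kD}{kD\Delta}(1+o_P(1)),
\end{equation}
which proves (b).

\emph{The likelihood.} The difference $\Lambda(\tau+m)-\Lambda(\tau)$ is the sum of
\[
\log\frac{1+q\psi}{1-p\psi}=\psi-\frac{q-p}{2}\psi^2+O(|\psi|^3)\qquad(\psi\to0)
\]
over the observations between $\tau$ and $\tau+m$, with a minus sign if $m<0$. The mean of $\psi$ is $q\Delta$ under $F_0$ and $-p\Delta$ under $F_1$. The function $\psi$ is bounded and tends to zero in $\mu$-measure. So, by (F), $h^2$ is uniformly integrable under both $F_0$ and $F_1$, with mean tending to one.

In the window $|m|\le K/\Delta$, it follows that the largest $|\psi_i|$ is $o_P(1)$. It also follows that the sum of $\psi_i^2$ between $\tau$ and $\tau+m$ is $\Delta|m|+o_P(1)$, uniformly in $m$ by monotonicity. The segment averages of $\psi$ differ from their expectations by $O_P(\sqrt{\Delta/n})=o_P(\Delta)$. Since $p+(q-p)/2=q-(q-p)/2=1/2$, we obtain
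\begin{equation}\label{eq:Lam}
\Lambda(\tau+m)-\Lambda(\tau)=X_m(\psi)-\Delta|m|/2+o_P(1),
\end{equation}
uniformly in the window. By the invariance principle, the right side with $m=\lfloor r/\Delta\rfloor$ converges to $B(r)-|r|/2$.

For tightness, let $\varrho=\int\sqrt{(1+q\psi)(1-p\psi)}\,d\mu$. The Cauchy--Schwarz inequality gives $(\sqrt{1+q\psi}+\sqrt{1-p\psi})^2\le1/(pq)$, and so
\[
1-\varrho=\frac12\int\big(\sqrt{1+q\psi}-\sqrt{1-p\psi}\big)^2d\mu\ge D/2 .
\]
On each side of $\tau$, $\exp[\{\Lambda(\tau+m)-\Lambda(\tau)\}/2]$ is a nonnegative supermartingale in $|m|$, with mean $\varrho^{|m|}$. The maximal inequality gives $\bP(|\hat\tau_\ml-\tau|\ge m)\le2e^{-mD/2}$. The argmax theorem now yields $\Delta(\hat\tau_\ml-\tau)\Rightarrow\xi$.

\emph{Part (c).} First let $T=Z_w$. Since $k\Delta\to\infty$, we have $\|A\zeta\|=O_P(\sqrt{nk})=o_P(k\sqrt{n\Delta})$. By \eqref{eq:split} and \eqref{eq:eigen}, $a=pqk\psi+o_P(k\sqrt{n\Delta})$. Together with \eqref{eq:v}, this gives
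\begin{equation}\label{eq:score}
\Delta L=1+o_P(1),\qquad b/\sqrt{Lv}=\psi+o_P(\sqrt{n\Delta}).
\end{equation}

For the other two statistics, Lemma~\ref{lem:forms} gives
\[
Z_\df(\tau)=\tilde d^{\,\top}(u+\zeta)/\sigma_\df(\tau)=O_P(\|u\|+1)=O_P(\sqrt{n\Delta}),
\]
whereas $Z_w(\tau)\asymp\sqrt{nk}\,\Delta$ with probability tending to one. Thus $Z_\df(\tau)=o_P(Z_w(\tau))$. It follows that $e\to(1,0)$ and $T(\tau)/Z_w(\tau)\to1$ in probability, and that the extra hypothesis for $M$ holds. Since $\|\tilde d\|/\sigma_\df(\tau)\le C$, the vector $b$ differs from $a/\sigma_w(\tau)$ by $o_P(\|a\|/\sigma_w(\tau))$. Such a perturbation preserves flatness and changes $v_\pm$ by factors $1+o_P(1)$. Hence (C1)--(C3) and \eqref{eq:score} hold for all three statistics, and $\Delta L(\hat\tau)\to1$ by Theorem~\ref{thm:limit}.

Apply \eqref{eq:max} to $c=b/\sqrt{Lv}-\psi$. By \eqref{eq:score}, $\max_{|m|\le K/\Delta}|X_m(c)|=o_P(1)$. Comparing \eqref{eq:local} with \eqref{eq:Lam} proves \eqref{eq:lik}.

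Let $Y_n(r)$ and $Y_n'(r)$ be the two processes in \eqref{eq:lik} at $m=\lfloor r/\Delta\rfloor$. Then $Y_n(r)+Y_n'(r')$ converges to $B(r)-|r|/2+B(r')-|r'|/2$, with the same $B$ in both terms. The unique maximizer of this limit is $(\xi,\xi)$, and both rescaled estimators are tight. Hence $\Delta(\hat\tau-\tau,\hat\tau_\ml-\tau)\Rightarrow(\xi,\xi)$, which gives $\hat\tau-\hat\tau_\ml=o_P(1/\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Now $\gamma\asymp k$, so \eqref{eq:nondeg} follows from the term $n\av d/D$ in \eqref{eq:a}. Put $\ell=(1+kD)/(kD\Delta)$. Then $\ell\to\infty$ and $\ell=o(n)$.

Since $\av{\sG h}=\av{dh}$, \eqref{eq:Ah} gives $\|Ah\|\le\|\sG h\|+O_P(k)$. By the Cauchy--Schwarz inequality, $\|\sG h\|^2\le\sum_j(\sG d)_jh_j^2$. The numbers $(\sG d)_j/k^2$ are bounded, and
\[
\sum_j|(\sG d)_j-k^2|\le\sum_i(d_i+k)|d_i-k|=o_P(nk^2).
\]
By \eqref{eq:flat}, $\|Ah\|^2\le nk^2(1+o_P(1))$. In \eqref{eq:master}, bound $|h^\top Ah|$ by $\|h\|\|Ah\|$. The resulting expression increases with $\|Ah\|$, and $\av d=k(1+o_P(1))$. Hence
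\begin{equation}\label{eq:theta}
\ell/L\le1+o_P(1).
\end{equation}
Without (G3), use $\|\sG h\|\le c_2k\|h\|$ and $\av d\ge c_1k$. This gives \eqref{eq:theta} with $k$ replaced by $c_2^2k/c_1$ in the definition of $\ell$.

Pass to a subsequence along which these statements hold almost surely, and fix the data. Take any further subsequence along which $\theta\to\theta_0$. By \eqref{eq:theta}, $|\theta_0|\le1$. By case (2) of Lemma~\ref{lem:local}, the rescaled process converges to $Y(r)=B(r)-\theta_0|r|/2$. For $K>x$, the portmanteau theorem gives
\[
\limsup\bP^*(|\hat\tau_w-\tau|\le x\ell)\le\bP\Big(\max_{|r|\le x}Y(r)\ge\max_{|r|\le K}Y(r)\Big).
\]
Let $K\to\infty$. If $\theta_0\le0$, the right side tends to zero, because $Y$ is unbounded above. If $\theta_0>0$, Brownian scaling shows that it tends to $\bP(|\xi|\le\theta_0^2x)\le\bP(|\xi|\le x)$. Thus the positive part of $\bP^*(|\hat\tau_w-\tau|\le x\ell)-\bP(|\xi|\le x)$ tends to zero in probability. Taking expectations completes the proof.
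\end{proof}

\subsection{Conditions for common graphs}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
\emph{Condition (F).} Let $\bar f=pf_0+qf_1$. Then
\[
\psi\sqrt{\bar f}=\big(\sqrt{f_0}-\sqrt{f_1}\big)\frac{\sqrt{f_0}+\sqrt{f_1}}{\sqrt{\bar f}},
\]
where the fraction is set to zero if $\bar f=0$. The fraction is bounded by $(pq)^{-1/2}$, and under \eqref{eq:dqm} it tends to $2$ in measure with respect to $f\,d\nu$. Hence $\psi\sqrt{\bar f}/\delta_n\to h_0\sqrt f$ in $L^2(\nu)$. It follows that $\Delta/\delta_n^2\to1$ and
\begin{equation}\label{eq:L2}
\sqrt{\bar f}\to\sqrt f,\qquad h\sqrt{\bar f}\to h_0\sqrt f\qquad\text{in }L^2(\nu).
\end{equation}
For a bounded Lipschitz function $\varphi$, this gives
\begin{equation}\label{eq:approx}
\int(h-\varphi)^2d\mu\to\int(h_0-\varphi)^2f\,d\nu .
\end{equation}
Such functions are dense in $L^2(f\,d\nu)$, so the limit can be made arbitrarily small. This proves (F).

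\emph{Condition (G1).} The $k$-MDP is $k$-regular. In Euclidean space, if there are no ties among the distances, a point is among the $k$ nearest neighbors of at most $Ck$ others, where $C$ depends only on the dimension \citep[Chapter~11]{devroye}. So the degrees of the $k$-NNG lie between $k$ and $(C+1)k$. Two MST edges at a node make an angle of at least $60$ degrees, so the degrees of the MST are bounded.

\emph{Condition (G2).} We show that most edges are short and then approximate the score, following the approach of \citet{ariascastro} to the cross-match test. Fix $r>0$. By separability, there are disjoint Borel cells $E_1,\dots,E_J$ of diameter at most $r$ whose union has mass greater than $1-r$ under $f\,d\nu$. By \eqref{eq:L2}, the number $n'$ of observations outside the cells is at most $rn+o_P(n)$.

In the $k$-NNG, a point in a cell with more than $k$ observations has all its $k$ nearest neighbors within distance $r$. So at most $k(Jk+n')$ edges are longer than $r$. In the MST, the number of edges longer than $r$ is less than the number of components of the graph that joins all pairs within distance $r$. This number is at most $J+n'$.

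For the $k$-MDP, scale the metric so that it is at most one. When a pairing is to be chosen, each node has at most $k-1$ forbidden partners. On a set of even size $s\ge2k$, the allowed pairs therefore form a graph of minimum degree at least $s-k\ge s/2$. Such a graph has a perfect matching: this is clear for $s=2$, and for larger $s$ it has a Hamiltonian cycle \citep{dirac}.

Set aside $2k$ arbitrary nodes and all nodes outside the cells. If a cell has at most $2k$ nodes left, set these aside too. Otherwise set aside at most one of them, to leave an even number. Each remaining cell can be matched internally, and so can the nodes set aside. This gives an allowed pairing of total length at most $\{rn+2k(J+1)+n'\}/2$, and the chosen pairing is no longer. Hence the average edge length in the $k$-MDP is at most $2r+o_P(1)$.

Since $r$ is arbitrary, in all three settings only $o_P(nk)$ edges exceed any fixed positive length. For a bounded Lipschitz $\varphi$, with $\varphi_i=\varphi(\by_i)$,
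\[
\sum_{i,j}\sG_{ij}(h_i-h_j)^2\le3\sum_{i,j}\sG_{ij}(\varphi_i-\varphi_j)^2+6c_2k\sum_i(h_i-\varphi_i)^2 .
\]
The first term on the right is $o_P(nk)$. The second has mean $6c_2nk\int(h-\varphi)^2d\mu$. Now \eqref{eq:approx} proves (G2).

\emph{Condition (G3).} Only the $k$-NNG needs an argument. In the directed $k$-nearest neighbor graph, let $Y$ be the number of arcs whose reversal is not an arc. Then $\sum_i|d_i-k|=Y$. By the bound on in-degrees, replacing one point changes at most $Ck$ arcs, and so it changes $Y$ by at most $Ck$.

Given $s>0$, choose a density $f'$ that is constant on each of finitely many disjoint cubes, vanishes elsewhere, and satisfies $\int|f-f'|\le s$. Since $f_0$ and $f_1$ tend to $f$ in $L^1$, we can couple the sample, one observation at a time, with an independent and identically distributed sample from $f'$ so that the expected number of differing points is at most $sn+o(n)$. It is therefore enough to show that $\bE Y=o(nk)$ for a sample from $f'$.

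Condition on one sample point $y$ in the interior of a cube where $f'>0$, and fix $0<\delta<1$. Let $r_n$ be the radius for which the ball around $y$ has mass $(1-\delta)k/n$. Then $r_n\to0$. For a second point $y'$ in this ball and large $n$, the balls of radius $r_n$ around $y$ and $y'$ both lie in the cube. Each contains a binomial number of the other $n-2$ points, with mean at most $(1-\delta)k$. Since $k\to\infty$, both numbers are below $k$ with probability tending to one, uniformly in $y'$, and then $y$ and $y'$ are mutual neighbors.

So the expected number of mutual neighbors of $y$ is at least $(1-\delta-o(1))k$. As $\delta$ is arbitrary, the expected number of unreciprocated arcs from $y$ is $o(k)$. Dominated convergence in $y$ gives $\bE Y=o(nk)$. This completes the proof of (a).

\emph{Part (b).} By passing to subsequences, we may assume that $p$ converges. In setting (i), take $\nu=F_0+F_1$. Then $\Delta$ has a positive limit, and \eqref{eq:L2} holds by dominated convergence, with $f$ and $h_0$ the pointwise limits of $\bar f$ and $h$. The proofs above of uniform integrability, (G1) and (G2) used only \eqref{eq:L2}. The derivation of \eqref{eq:Ah2} did not use $\Delta\to0$. Hence $u^\top Au\asymp nk$ with probability tending to one.

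Since $|u_i|\le1$, the last two terms of $2W(\tau)$ in \eqref{eq:split} have second moments at most $Cnk^2$ under $\widetilde\bP$. By \eqref{eq:cond}, they are $O_P(n^{3/4}k)$ under $\bP$. So $W(\tau)\asymp nk$ with probability tending to one. Since $\sum_i|G_i|^2\le Cnk^2$, the second bound in Theorem~\ref{thm:bound} gives $\hat\tau-\tau=O_P(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arias-Castro and Pelletier(2016)]{ariascastro}
Arias-Castro, E. and Pelletier, B. (2016). On the consistency of the crossmatch test. \emph{J. Statist. Plann. Inference} \textbf{171} 184--190.

\bibitem[arXiv:2612.23958(2026)]{shp}
arXiv:2612.23958 (2026). Change-point detection with the shortest Hamiltonian path: Exact inference and optimal localisation in any dimension. Preprint.

\bibitem[Bhattacharya(2019)]{bhattacharya}
Bhattacharya, B. B. (2019). A general asymptotic framework for distribution-free graph-based two-sample tests. \emph{J. R. Stat. Soc. Ser. B} \textbf{81} 575--602.

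\bibitem[Chen and Zhang(2015)]{chenzhang}
Chen, H. and Zhang, N. (2015). Graph-based change-point detection. \emph{Ann. Statist.} \textbf{43} 139--176.

\bibitem[Chu and Chen(2019)]{chuchen19}
Chu, L. and Chen, H. (2019). Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data. \emph{Ann. Statist.} \textbf{47} 382--414.

\bibitem[Chu and Chen(2023)]{chuchen23}
Chu, L. and Chen, H. (2023). On the tightness of graph-based statistics. arXiv:2303.00136.

\bibitem[Devroye et~al.(1996)]{devroye}
Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer, New York.

\bibitem[Dirac(1952)]{dirac}
Dirac, G. A. (1952). Some theorems on abstract graphs. \emph{Proc. London Math. Soc. (3)} \textbf{2} 69--81.

\bibitem[D\"umbgen(1991)]{duembgen}
D\"umbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. \emph{Ann. Statist.} \textbf{19} 1471--1495.

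\bibitem[Henze and Penrose(1999)]{henze}
Henze, N. and Penrose, M. D. (1999). On the multivariate runs test. \emph{Ann. Statist.} \textbf{27} 290--298.

\bibitem[Hinkley(1970)]{hinkley}
Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. \emph{Biometrika} \textbf{57} 1--17.

\bibitem[Hore and Ramdas(2026)]{hore}
Hore, R. and Ramdas, A. (2026). Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. arXiv:2611.07399.

\bibitem[Janson(2023)]{janson}
Janson, S. (2023). Uncovering a graph. arXiv:2312.13823.

\bibitem[Kanekar(2025)]{kanekar}
Kanekar, R. R. (2025). Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719.

\bibitem[Madrid Padilla et~al.(2023)]{padilla}
Madrid Padilla, C. M., Xu, H., Wang, D., Madrid Padilla, O. H. and Yu, Y. (2023). Change point detection and inference in multivariable nonparametric models under mixing conditions. arXiv:2301.11491.

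\bibitem[Prokhorov(1956)]{prokhorov}
Prokhorov, Yu. V. (1956). Convergence of random processes and limit theorems in probability theory. \emph{Theory Probab. Appl.} \textbf{1} 157--214.

\bibitem[Ritov(1990)]{ritov}
Ritov, Y. (1990). Asymptotic efficient estimation of the change point with unknown distributions. \emph{Ann. Statist.} \textbf{18} 1829--1839.

\bibitem[Rosenbaum(2005)]{rosenbaum}
Rosenbaum, P. R. (2005). An exact distribution-free test comparing two multivariate distributions based on adjacency. \emph{J. R. Stat. Soc. Ser. B} \textbf{67} 515--530.

\bibitem[van der Vaart and Wellner(1996)]{vdvw}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem[Worsley(1986)]{worsley}
Worsley, K. J. (1986). Confidence regions and tests for a change-point in a sequence of exponential family random variables. \emph{Biometrika} \textbf{73} 91--104.

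\bibitem[Wu et~al.(2026)]{wu}
Wu, C., Cai, Z., Chen, H. and Zhou, D. (2026). Change-point detection with multiple similarity graphs. arXiv:2612.01723.

\bibitem[Yao(1987)]{yao}
Yao, Y.-C. (1987). Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables. \emph{Ann. Statist.} \textbf{15} 1321--1328.

\bibitem[Zhu and Chen(2021)]{zhuchen}
Zhu, Y. and Chen, H. (2021). Limiting distributions of graph-based test statistics on sparse and dense graphs. arXiv:2108.07446.

\end{thebibliography}

\end{document}
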